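# Sum of squares decompositions can require exponential algebraic degree

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sum of squares; Semidefinite programming; Algebraic degree; Symbolic–numerical methods; Nodal curves

**Abstract.** Peyrl and Parrilo compute an exact sum of squares (SOS) decomposition of a strictly feasible polynomial by rounding a numerical Gram matrix. We bound from below the cost of giving up either strict feasibility or approximation. Consider polynomials of degree at most $2d$ in $n$ variables, where $n,d\ge2$, and let $N$ be the order of their Gram matrices. We show that some rational polynomials are sums of real squares but have no Gram matrix over a real number field of degree below $2^{cN}$, where $c>0$ is an absolute constant. We deduce that every semialgebraic rule selecting a Gram matrix for each *strictly feasible* polynomial has worst-case algebraic degree at least $2^{cN}$. For fixed $n$, the analytic center matches this bound up to a factor $O(\log N)$ in the exponent. Finally, for fixed $n,d\ge2$, bounded coefficients and eigenvalue margin $\epsilon$, the worst-case number of field operations and comparisons needed by a program with rational constants to find an exact Gram matrix is $\Theta(\log\log(1/\epsilon))$.

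## 1. Introduction

An identity $p=\sum_i p_i^2$ is the most widely used certificate that a polynomial $p$ is nonnegative. Such identities correspond to positive semidefinite Gram matrices [6], so finding one is a semidefinite program (SDP). If the identity is to be part of a proof, the Gram matrix must be exact.

Peyrl and Parrilo [18] obtain it by solving the SDP approximately, rounding, and projecting onto the linear constraints. This yields a rational certificate whenever $p$ is rational and has a positive definite Gram matrix. For bit complexity bounds, see [15,10]. Peyrl and Parrilo also discuss a symbolic alternative: single out one feasible point, such as the analytic center, and solve its defining equations. They set this aside because of the algebraic degrees to be expected, and they leave problems that are not strictly feasible for future work.

The expectation rests on the degrees of *optimal* solutions of *generic* SDPs [17], which can be exponential [9]. However, the SOS problem is highly structured, and any feasible point will do. The distinction matters. For univariate polynomials, the degree of the analytic center is a Catalan number [16, Proposition 7.4], and yet a Gram matrix can be selected by finitely many rational formulas (Section 4.1). One might hope that a well-chosen feasible point has small degree in several variables too.

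Without strict feasibility, Hillar [12] proved that sums of squares over totally real fields descend to $\mathbb Q$, while Scheiderer [22] found rational forms that are sums of squares over $\mathbb R$ but not over $\mathbb Q$. Further examples appear in [14,7]. Scheiderer's forms are products of $2d$ conjugate linear forms. A suitable splitting of the factors into two halves determines a Gram matrix, so a number field of degree less than $4^d$ suffices for them. We know of no published lower bound that is exponential in the order $N$ of the Gram matrix.

For $n,d\ge2$, we prove the following results.

- Some rational SOS polynomials have no Gram matrix of degree less than $2^{cN}$ over $\mathbb Q$ (Theorem 7). For fixed $n$, this is exponential in the number of coefficients. Already for $n=2$, the required degree can be at least $2^{d^2/3}$.
- The same bounds hold for the worst-case degree of every semialgebraic selection of Gram matrices, even if it only has to handle strictly feasible inputs. For fixed $n$, the exponent is optimal up to a factor $O(\log N)$ (Theorem 9).
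- For fixed $n$ and $d$, approximation followed by projection can be carried out in $O(\log\log(1/\epsilon))$ field operations and comparisons, where $\epsilon$ is the eigenvalue margin of the normalized input. No program with rational constants has a smaller worst-case order, even if it solves equations of degree less than $(2d-1)(d-1)$ at unit cost (Theorem 10).

The underlying idea is Scheiderer's: the real zeros of $p$ constrain every Gram matrix, and the Galois group moves these zeros. We apply it to irreducible rational curves, which have quadratically many nodes and full symmetric monodromy. Rational curves with many isolated real points are constructed in [4]. We need in addition that their equations be sums of squares on an open set of parameters.

Section 2 collects the facts on nodal curves that we use. Section 3 constructs the examples, and Section 4 draws the consequences for strictly feasible problems. Two computations are deferred to the appendices.

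### 1.1. Notation

#### 1.1.1. Polynomials and matrices

Let $z(x)$ be the vector of monomials of degree at most $d$ in $n$ variables, and put

$$N=\binom{n+d}{d},\qquad m=\binom{n+2d}{2d},\qquad \nu=(2d-1)(d-1),\qquad c=2^{-12}.$$

A *Gram matrix* of $p$ is a real symmetric matrix $Q\succeq0$ with $p=z^{\mathrm T}Qz$. We call $p$ *SOS* if it has a Gram matrix, and *strictly feasible* if it has a positive definite one. Ternary forms are identified with bivariate polynomials by setting $x_0=1$. Logarithms are to base 2.

Integrating $p=z^{\mathrm T}Qz$ over a cube gives $\int p=\langle Q,\int zz^{\mathrm T}\rangle$, where $\int zz^{\mathrm T}\succ0$. Hence the Gram matrices of a bounded set of polynomials form a bounded set.

#### 1.1.2. Fields

For a field $F\subseteq\mathbb R$, the fields $F(p)$ and $F(Q)$ are obtained by adjoining the coefficients of $p$ and the entries of $Q$. The algebraic closure of $F$ in $\mathbb C$ is $\bar F$. For a finite extension $K/F$, we write $\operatorname{Gal}(K/F)$ for the Galois group of its normal closure. A decomposition into squares over $K\subseteq\mathbb R$, even with positive weights from $K$, yields a Gram matrix over $K$. Our lower bounds therefore apply to such decompositions as well.

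## 2. Nodal curves and sums of squares

### 2.1. Plane curve background

A complex projective plane curve is *nodal* if it is reduced and all its singularities are ordinary double points. An irreducible nodal curve of degree $2d$ is rational exactly when it has $\nu$ nodes. We use two classical theorems.

**Theorem 1** (*Cf. [11]*). *Let $d\ge2$. The triples of binary forms of degree $2d$ that have no common zero and map $\mathbb P^1$ birationally onto a nodal curve form a nonempty Zariski open set. Over this set, the monodromy group of the nodes is the symmetric group $S_\nu$.*

Such a curve is a projection of the rational normal curve. Its nodes correspond to the points where the center of projection meets the secant variety, so the last assertion is an instance of the uniform position theorem.

**Theorem 2** (*Brusotti [5]; cf. [2]*). *Let a real form define a nodal curve, possibly reducible, and let $S$ be a conjugation-invariant set of its nodes. There are arbitrarily close real forms of the same degree whose curves have one node near each node outside $S$, and no other singularities.*

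Topologically, the normalization of the new curve arises from that of the old one by joining the two preimages of each point of $S$ with a tube.

### 2.2. Perturbing a sum of squares with real zeros

A form with real zeros is never strictly feasible. Nevertheless, it can remain SOS under all small perturbations that preserve its real nodes.

**Proposition 3.** *Let $a,b$ be real ternary forms of degree $e$ whose common complex zeros form a set $T$ of $e^2$ distinct real points. Let $d\ge\max(e,2e-2)$, and let $f$ be a strictly feasible form of degree $2(d-e)$. Put $p^*=(a^2+b^2)f$. Suppose that a real form $p'$ of degree $2d$ is singular on a set $T'$ of $e^2$ real points. If $(p',T')$ is sufficiently close to $(p^*,T)$, then $p'$ is SOS.*

The proof, given in Appendix A, applies the projection step of [18] within the space of forms vanishing on $T'$.

## 3. Sums of squares that need large fields

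### 3.1. Families of ternary forms

For each $d\ge2$ we define a Zariski open subset $\Theta$ of an affine space, forms $p_\theta$ of degree $2d$, and finite sets $Z_\theta$ for $\theta\in\Theta$. Everything is defined over $\mathbb Q$, and the monodromy group of $Z_\theta$ is the full symmetric group. We also specify a nonempty Euclidean open set $\Omega$ of real parameters for which $p_\theta$ is SOS.

For $d=2$ we use Scheiderer's quartics [22]. Let $\Theta$ consist of the monic univariate quartics with distinct roots, let $Z_\theta$ be the set of roots, and put

$$p_\theta=\prod_{\alpha\in Z_\theta}(x_0+\alpha x_1+\alpha^2x_2).$$

No three of these lines are concurrent, so the curve has six nodes. Let $\Omega$ consist of the real $\theta\in\Theta$ without real roots. Grouping conjugate factors shows that $p_\theta$ is then a sum of two squares.

For $d\ge3$, let $C$ be the conic $y_0^2+y_1^2+y_2^2=0$. A parameter $\theta$ is a triple of forms of degree $d$ in $y$, taken modulo the equation of $C$. Let $\Theta$ consist of the triples that have no common zero on $C$ and map $C$ birationally onto a nodal curve avoiding $(1:0:0)$. This curve has degree $2d$. Let $p_\theta$ be its equation, normalized by $p_\theta(1,0,0)=1$, and let $Z_\theta$ be its set of nodes. Since $C\cong\mathbb P^1$ over $\mathbb C$, Theorem 1 gives the monodromy. The next proposition provides $\Omega$.

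Let $e$ be the largest integer with $e\le d/2+1$ and $d-e$ odd. Then

$$(d-1)/2\le e\le d-1,\qquad 2e-2\le d. \tag{1}$$

**Proposition 4.** *For $d\ge3$, there is a nonempty open set $\Omega$ of real points of $\Theta$ such that $p_\theta$ is SOS and has at least $e^2$ real nodes for every $\theta\in\Omega$.*

**Proof.** (i) *A complex rational curve with $e^2$ real points.* Consider

$$\gamma(\zeta)=\bigl((1+i)\,\zeta^e,\; i\,(1-\zeta)^e\bigr),\qquad\zeta\in\mathbb C.$$

The point $\gamma(\zeta)$ determines $|\zeta|$ and $|1-\zeta|$, and hence determines $\zeta$ up to conjugation. Moreover, $\gamma(\zeta)=\gamma(\bar\zeta)$ requires $\zeta^e\in\mathbb R$. Thus $\gamma$ is birational onto an irreducible curve of degree $e$. This curve avoids the affine origin $(1:0:0)$. Write its equation as $g=a+ib$, with real forms $a,b$.

The first coordinate of $\gamma$ is real on $e$ lines through $0$, with directions $-\pi/(4e)$ modulo $\pi/e$. The second is real on $e$ lines through $1$, with directions $-\pi/(2e)$ modulo $\pi/e$. None of these lines is horizontal and no two are parallel, so the two families meet in $e^2$ distinct nonreal points. No two of these points are conjugate, because the mirror image of a line of the first family is not in that family. Hence the curve $g=0$ has exactly $e^2$ real affine points.

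If $a$ and $b$ had a common factor, the irreducible form $g$ would be a scalar multiple of a real form. Its $e^2$ isolated real points would then be singular, exceeding the bound $(e-1)(e-2)/2$. So $a$ and $b$ are coprime. By Bézout's theorem, they meet in exactly these $e^2$ points, and transversally. Small perturbations of $\gamma$ therefore retain $e^2$ distinct real intersections.

(ii) *A reducible curve.* Write $d-e=2\ell+1$. Choose a real quadratic form $q_0$ and complex quadratic forms $q_1,\dots,q_\ell$, all close to $q=x_0^2+x_1^2+x_2^2$. By the multinomial theorem, $q^{2\ell+1}$ has a positive diagonal Gram matrix. Strict feasibility is an open condition, so

$$f=q_0\prod_{j=1}^{\ell}q_j\bar q_j$$

is strictly feasible.

We can perturb $\gamma$ and the $q_j$ so that $p^*=g\bar gf$ defines a nodal curve. Indeed, two rational curves of degree $e$ and $2\ell+1$ conics have a nodal union for a nonempty Zariski open set of complex parameters. The tuples $(\gamma,\bar\gamma,q_0,q_1,\bar q_1,\dots)$ are the real points of a real structure on this parameter space, so every nonempty open set of them is Zariski dense.

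By (1), Proposition 3 applies to $p^*$ and the set $T$ of common zeros of $a$ and $b$. Also, $p^*(1,0,0)>0$.

(iii) *Smoothing.* On each of the curves $g,q_1,\dots,q_\ell$, choose one intersection point with the conic $q_0$. Let $S$ consist of these points and their conjugates. They are nonreal, since $q_0$ has no real zeros. Viewed as edges between components, they form a spanning tree, and every component is rational.

Theorem 2 therefore gives real forms $p'$, arbitrarily close to $p^*$, that define irreducible rational nodal curves. The unique node near each point of $T$ is fixed by conjugation, so it is real. By Proposition 3, $p'$ is SOS.

(iv) *Parameters.* Since $p'\ge0$, its real zeros are singular and hence finite in number. Its normalization is thus a real curve of genus zero without real points, and is isomorphic to $C$ over $\mathbb R$. Every real line bundle of degree $2d$ on $C$ is isomorphic to $\mathcal O_C(d)$, whose sections are restrictions of forms of degree $d$. So $p'$ is a positive multiple of $p_\theta$ for a real $\theta\in\Theta$.

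The form $p_\theta$ and its nodes vary continuously with $\theta$, and real nodes stay real. Proposition 3 therefore applies throughout a real neighborhood $\Omega$ of $\theta$. □

### 3.2. The Galois action on the nodes

Put $\beta(2)=3$ and

$$\beta(d)=\min\left\{\binom{\nu}{j} : e^2\le j\le d^2\right\}\quad\text{for } d\ge3.$$

Appendix B shows that

$$\beta(d)\ge2^{d^2/3}. \tag{2}$$

Let $\theta_1,\dots,\theta_J\in\Omega$ have coordinates in a field $F\subseteq\mathbb R$. We call this tuple *generic over $F$* if $\operatorname{Gal}(\bar F/F)$ acts on $Z_{\theta_1},\dots,Z_{\theta_J}$ as the full product of their symmetric groups. This product is the monodromy group over $\Theta^J$. Hence it is also the Galois group over the function field of $\Theta^J$, for any field of constants in $\mathbb C$. There are two sources of generic tuples.

- **(G1)** For a finitely generated field $k\subset\mathbb R$, choose a point of $\Omega^J$ whose coordinates are algebraically independent over $k$. It is generic over $F=k(\theta_1,\dots,\theta_J)$.
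- **(G2)** By Hilbert's irreducibility theorem with real approximation [8], the rational specializations that preserve a given Galois group are dense in the real parameter space. Hence $\Omega^J$ contains rational tuples that are generic over $F=\mathbb Q$.

**Proposition 5.** *Let $d\ge2$, and let $(\theta_1,\dots,\theta_J)\in\Omega^J$ be generic over $F$. Let $K\subseteq\mathbb R$ be a finite extension of $F$ over which each $p_{\theta_j}$ has a Gram matrix $Q_j$. Then $[K:F]\ge\beta(d)^J$, and $S_\nu$ is a quotient of $\operatorname{Gal}(K/F)$.*

**Proof.** Let $B_j$ be the set of complex nodes $P$ of $p_{\theta_j}$ with $Q_jz(P)=0$. It is invariant under $\operatorname{Gal}(\bar F/K)$. It contains every real node, because $Q_j\succeq0$. It also lies on a curve of degree $d$, given by any nonzero component of $Q_jz(x)$.

Suppose $d\ge3$. This curve meets the irreducible curve $p_{\theta_j}=0$ with multiplicity at least two at each point of $B_j$. Bézout's theorem gives

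$$e^2\le|B_j|\le d^2<\nu.$$

Thus the orbit of $B_j$ under $S_\nu$ has at least $\beta(d)$ elements, and $S_\nu$ acts faithfully on it.

Suppose $d=2$, and identify the six nodes with the edges of the complete graph on the four roots. The real nodes form a perfect matching. If $B_j$ were invariant under a 3-cycle, it would contain all six nodes. A conic through them would contain all four lines, which is impossible. So the stabilizer of $B_j$ in $S_4$ is a 2-group. The orbit has at least three elements, and the kernel of the action on it lies in the Klein four-group. The image of this action therefore has $S_3=S_\nu$ as a quotient.

By genericity, the orbit of $(B_1,\dots,B_J)$ under $\operatorname{Gal}(\bar F/F)$ has at least $\beta(d)^J$ elements. Its stabilizer contains a subgroup of index $[K:F]$, which proves the bound. The action on the orbit of $B_1$ factors through $\operatorname{Gal}(K/F)$, which proves the last assertion. □

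**Example 1.** For bivariate polynomials of degree 24, we have $N=91$, $\nu=253$ and $e=7$. By (G2) and Proposition 5, some rational SOS polynomial of this size has no Gram matrix of degree less than $\binom{253}{49}>10^{52}$ over $\mathbb Q$.

### 3.3. More variables

We now build an SOS polynomial whose restrictions to many planes are independent members of the families above. When $n$ is large compared with $d$, we need a polarization that preserves both the coefficient field and the SOS property.

**Proposition 6.** *Let $f$ be an SOS ternary quartic with coefficients in $F\subseteq\mathbb R$. There is an SOS biquadratic form $P(u,v)$ in $u,v\in\mathbb R^3$, with coefficients in $F$, such that $P(x,x)=f(x)$.*

**Proof.** Let $Q$ be a real Gram matrix of $f$. Let $Q'$ be a symmetric matrix over $F$, possibly indefinite, with $f=z^{\mathrm T}Q'z$. Obtain a vector $y$ from $z$ by replacing $x_ix_j$ with $y_{ij}=(u_iv_j+u_jv_i)/2$.

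The quadratic relations among the $x_ix_j$ are spanned by the relations $(x_ix_j)(x_kx_l)=(x_ix_l)(x_kx_j)$. Expansion gives

$$4(y_{ij}y_{kl}-y_{il}y_{kj})=-(u_iv_k-u_kv_i)(u_jv_l-u_lv_j).$$

Hence $y^{\mathrm T}(Q'-Q)y$ is a real quadratic form in the cross product $u\times v$. For a large integer $\kappa$, the form

$$P=y^{\mathrm T}Q'y+\kappa\|u\times v\|^2$$

is the sum of $y^{\mathrm T}Qy$ and a positive semidefinite quadratic form in $u\times v$. It has the required properties. □

**Theorem 7.** *Let $n,d\ge2$, and let $k\subset\mathbb R$ be a finitely generated field. There is a finitely generated field $F$ with $k\subseteq F\subset\mathbb R$, equal to $\mathbb Q$ if $k=\mathbb Q$, and there are SOS polynomials $p,\tilde p\in F[x_1,\dots,x_n]$ of degree at most $2d$, such that:*

(i) *Every Gram matrix $Q$ of $p$ satisfies $[F(Q):F]\ge2^{cN}$.*

(ii) *Every Gram matrix $Q$ of $\tilde p$ satisfies $[F(Q):F]\ge\beta(d)$. If this degree is finite, then $S_\nu$ is a quotient of $\operatorname{Gal}(F(Q)/F)$.*

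**Proof.** Write $M(r,h)=\binom{r+h}{h}$. In $r$ variables $w$ there are $M(r,h)$ rational points $w_l$ and rational polynomials $L_l$ of degree at most $h$, with $L_l(w_l)=1$ and $L_l(w_{l'})=0$ for $l'\ne l$. We give two constructions, each starting from a generic tuple.

*First construction.* Let $2\le d_1\le d$ and $J=M(n-2,d-d_1)$. Take $J$ forms from the family of degree $2d_1$, and put

$$p=\sum_{l=1}^{J}L_l(w)^2\,p_{\theta_l}(1,x_1,x_2),\qquad w\in\mathbb R^{n-2}. \tag{3}$$

Substituting $w=w_l$ recovers $p_{\theta_l}$.

*Second construction.* Let $1\le s\le n/6$, $d_1=2$ and $J=s^2M(n-6s,d-2)$. Index $J$ quartics by triples $(i,j,l)$, and let $P_{ijl}$ be their polarizations from Proposition 6. Put

$$p=\sum_{i,j=1}^{s}\sum_l L_l(w)^2\,P_{ijl}(u_i,v_j),\qquad u_i,v_j\in\mathbb R^3,\quad w\in\mathbb R^{n-6s}. \tag{4}$$

To recover the quartic with index $(i,j,l)$, substitute $w=w_l$ and $u_i=v_j=(1,x_1,x_2)$, and set the other vectors to zero.

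In both cases $p$ is SOS, has degree at most $2d$, and has coefficients in the field generated by the parameters. The substitutions are affine and rational. They turn a Gram matrix $Q$ of $p$ into a Gram matrix over $F(Q)$ of each of the $J$ restrictions. Rows indexed by monomials of degree above $d_1$ vanish, since leading forms of real squares cannot cancel. Proposition 5 gives

$$[F(Q):F]\ge\beta(d_1)^J.$$

By Appendix B, one of the two constructions achieves $\beta(d_1)^J\ge2^{cN}$. This gives $p$. For $\tilde p$, use (3) with $d_1=d$ and $J=1$.

If $k=\mathbb Q$, choose both tuples by (G2). Otherwise, choose all their coordinates algebraically independent over $k$ and adjoin them to obtain $F$. By (G1), applied over the field generated by $k$ and the other tuple, each tuple is generic over $F$. □

## 4. Strictly feasible problems

If $p$ is SOS and $t>0$, then

$$p_t=p+t\,z^{\mathrm T}z$$

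has a Gram matrix $\succeq tI$. We show that a formula valid for these strictly feasible polynomials inherits the algebraic complexity of $p$.

**Proposition 8.** *Let $p\in F[x]$ with $F\subseteq\mathbb R$. Let $Q(t)$ be a semialgebraic function, defined over $F$, that is a Gram matrix of $p_t$ for all small $t>0$. Let $L$ be the field generated over $F(t)$ by the germs of its entries at $0^+$. Then $p$ has a Gram matrix $Q_0$ such that*

$$[F(Q_0):F]\le[L:F(t)]<\infty,$$

*and $\operatorname{Gal}(F(Q_0)/F)$ is a subquotient of $\operatorname{Gal}(L/F(t))$.*

**Proof.** Semialgebraic germs defined over $F$ are algebraic over $F(t)$, and bounded ones have limits [3]. The matrices $Q(t)$ are bounded, and their limit $Q_0$ is a Gram matrix of $p$.

The bounded germs in $L$ form a valuation ring extending that of the place $t=0$ of $F(t)$. The residue map takes a germ to its limit, so the residue field contains $F(Q_0)$. The residue degree is at most $[L:F(t)]$.

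Now extend the valuation to the normal closure of $L$. The resulting residue field is Galois over $F$, and its group is a quotient of the decomposition group [23, Chapter I, §7]. This residue field contains a normal closure of $F(Q_0)$. □

### 4.1. Selecting a feasible point

A *selection* is a semialgebraic map $\sigma$ that assigns a Gram matrix $\sigma(p)$ to each strictly feasible $p$. It may be discontinuous, and its values may be singular. Examples are the analytic center and the lexicographically first optimizer of a linear objective.

If $\sigma$ is defined over a finitely generated field $k\subset\mathbb R$, its *degree* over $k$ is

$$\sup_p\,[k(p,\sigma(p)):k(p)].$$

Let $D(n,d)$ be the least degree, over all $\sigma$ and $k$. The rounding method of [18] always produces a matrix over $\mathbb Q(p)$, but it does so using unboundedly many digits. The next theorem gives the cost of a finite description.

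**Theorem 9.** *For $n,d\ge2$,*

$$\max\{2^{cN},\beta(d)\}\le D(n,d)\le N^m\le2^{2^nN\log N}.$$

*The upper bound holds for the analytic center.*

**Proof.** Let $\sigma$ have degree $D$ over $k$. Take $F$ and either polynomial of Theorem 7, call this polynomial $p$, and put $Q(t)=\sigma(p_t)$. This function is analytic on some interval $(0,t_0)$. Choose $t_1$ in that interval, transcendental over $F$.

Suppose that a polynomial over $F$ in $t$ and $Q(t)$ vanishes at $t_1$. Its zero set is semialgebraic over $F$, so it contains a neighborhood of $t_1$. By analyticity, it contains $(0,t_0)$. Evaluation at $t_1$ therefore identifies $L/F(t)$ with $F(t_1,Q(t_1))/F(t_1)$.

Since $k(p_{t_1})\subseteq F(t_1)$, this extension has degree at most $D$. Proposition 8 and Theorem 7 now give the lower bound.

For the upper bound, write the linear constraints as $\langle A^\alpha,Q\rangle=p_\alpha$, and put $H(y)=\sum_\alpha y_\alpha A^\alpha$. The analytic center has the form $H(y)^{-1}$ [18, Section 2.2.2]. Thus $y$ satisfies the $m$ equations

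$$\langle A^\alpha,\operatorname{adj}H(y)\rangle-p_\alpha\det H(y)=0,$$

each of degree at most $N$. Their Jacobian at $y$ has entries

$$-\det H\cdot\langle A^\alpha,H^{-1}A^{\alpha'}H^{-1}\rangle.$$

It is negative definite, because $H\succ0$ and the $A^\alpha$ are linearly independent. So $y$ and its conjugates over $\mathbb Q(p)$ are isolated solutions, and Bézout's theorem bounds their number by $N^m$. Finally, $m/N=\prod_{j=1}^n(2d+j)/(d+j)\le2^n$. □

The hypothesis $n,d\ge2$ is necessary, for classical reasons. If $d=1$, the Gram matrix is a linear function of $p$. For $n=1$, let $p$ be nonnegative over a real closed field. Artin's theorem writes $p$ as a positively weighted sum of squares of rational functions over $\mathbb Q(p)$ [19], and the Cassels–Pfister theorem removes the denominators [13, Chapter IX]. So some rational formula in the coefficients gives a Gram matrix of $p$. By the compactness theorem, finitely many formulas cover all $p$ of degree at most $2d$. Hence $D(1,d)=D(n,1)=1$.

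### 4.2. The number of arithmetic operations

By a *program* we mean a finite program with rational constants that performs $+,-,\times,\div$ and sign tests on real numbers at unit cost. The floor function is not a unit-cost operation. A *root step* returns the $j$-th smallest real root of a given nonzero polynomial of degree less than $\nu$.

**Theorem 10.** *Fix $n,d\ge2$. Consider inputs whose coefficients have absolute value at most 1 and that have a Gram matrix $\succeq\epsilon I$, where $0<\epsilon\le1/4$.*

(i) *There is a program without root steps that, without being given $\epsilon$, returns an exact Gram matrix in $O(\log\log(1/\epsilon))$ steps.*

(ii) *There is a rational polynomial $p$ such that $p_\epsilon$ is such an input for every $\epsilon\in(0,1/4]$, and the following holds. If a program, possibly with root steps, returns a Gram matrix of $p_\epsilon$ for every rational $\epsilon\in(0,1/4]$, then it takes $\Omega(\log\log(1/\epsilon))$ steps on these inputs. The implied constant may depend on the program.*

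Renegar [20] proved bounds of the same order for approximating polynomial roots. Here no accuracy is prescribed, and a rational exact answer exists for every rational input.

**Proof.** (i) We use the following theorem of Renegar [21]. For first-order formulas over $\mathbb R$ of fixed format and $0<\eta<\rho$, one can compute in $O(\log\log(3+\rho/\eta))$ operations a list of boundedly many points such that each connected component of the set of solutions of norm at most $\rho$ is within distance $\eta$ of a listed point.

Apply this to the formula saying that $Q$ maximizes the smallest eigenvalue among the Gram matrices of the input. The radius $\rho$ depends only on $n$ and $d$. Project each listed matrix orthogonally onto the linear constraints, and test the result for positive semidefiniteness. This takes $O(1)$ further operations [18, Proposition 7 and Theorem 5]. If the accuracy in the Frobenius norm is $\eta\le\epsilon$, one of the tests succeeds by [18, Proposition 8].

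Try $\eta=2^{-2^{2^j}}$ for $j=0,1,\dots$. Round $j$ costs $O(2^j)$ operations, including the repeated squaring that produces $\eta$. The program stops once $2^j\ge\log\log(1/\epsilon)$, if not earlier.

(ii) Let $p$ be the polynomial $\tilde p$ of Theorem 7 for $k=\mathbb Q$, scaled by a positive rational number so that its coefficients are at most $1/2$ in absolute value. Suppose that the program takes $S\ge1$ steps on $p_\epsilon$. Let $X$ be the set of real $t>0$ for which it follows the same sequence of instructions on $p_t$.

Introduce one variable for each intermediate result. This describes $X$ by an existential formula with $O(S)$ variables, whose polynomials have bounded degrees and bounded integer coefficients. By effective quantifier elimination [1, Theorem 14.16], $X$ is described by sign conditions on integer polynomials in $t$ of degree and bit size $2^{O(S)}$. By Cauchy's root bound, their signs are constant on $(0,2^{-2^{C_0S}})$, where $C_0$ depends only on $p$ and the program.

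Assume that $\epsilon<2^{-2^{C_0S}}$. Then $X$ contains $(0,\epsilon]$, and on this interval the output is a semialgebraic function $Q(t)$ defined over $\mathbb Q$. It is a Gram matrix of $p_t$ for all rational $t$ in the interval, and hence for all but finitely many $t$.

The germs of the intermediate results generate a tower over $\mathbb Q(t)$ whose steps have degree less than $\nu$. The Galois group of its normal closure has a subnormal series whose factors embed in powers of $S_{\nu-1}$. Every simple subquotient of this group therefore has order at most $(\nu-1)!$.

On the other hand, Proposition 8 and Theorem 7(ii) show that the alternating group $A_\nu$ is a subquotient. Since $\nu=3$ or $\nu\ge10$, this group is simple, and its order $\nu!/2$ exceeds $(\nu-1)!$. This contradiction proves that $S\ge C_0^{-1}\log\log(1/\epsilon)$. □

## 5. Conclusion and outlook

For $n,d\ge2$, both ingredients of the Peyrl–Parrilo method are expensive to remove. Without strict feasibility, a certificate may need a number field of degree exponential in $N$. With strict feasibility, every semialgebraic selection still has such a degree in the worst case. For fixed $n$ and $d$, approximation followed by projection achieves the optimal order of arithmetic operations in the model of Section 4.2.

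Several questions remain. For fixed $n$, our bounds on $\log D(n,d)$ differ by a factor $O(\log N)$, and for fixed $d$ the gap is wider. We have not bounded the coefficient sizes of the rational examples. Finally, our degree bounds concern the field generated by the whole Gram matrix, and they do not exclude short implicit descriptions of its entries.

## Appendix A. Proof of Proposition 3

Let $R=\mathbb R[x_0,x_1,x_2]$ and $I=(a,b)$, with subscripts denoting homogeneous parts. Work in an affine chart containing $T$. By Bézout's theorem the intersection is transversal, so $I$ is the homogeneous ideal of $T$. The Hilbert series of $R/I$ is $(1-t^e)^2/(1-t)^3$. Hence $\dim(R/I)_j=e^2$ for $j\ge2e-2$, and evaluation $R_j\to\mathbb R^T$ is surjective in these degrees. They include $d$, $2d-e$ and $2d$.

Let $W(T')\subseteq R_{2d}$ be the space of forms singular on $T'$. It is the kernel of the map $R_{2d}\to\mathbb R^{3e^2}$ that records values and affine gradients on $T'$. This map is surjective for $T'=T$. Indeed, values can be prescribed freely. The forms $ua+vb$ with $u,v\in R_{2d-e}$ vanish on $T$ and have arbitrary gradients there, because $\nabla a$ and $\nabla b$ are independent at each point. Thus $W(T)$ has codimension $3e^2$.

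The $R/I$-module $I/I^2$ is generated by $a$ and $b$, so

$$\dim(R/I^2)_{2d}\le\dim(R/I)_{2d}+2\dim(R/I)_{2d-e}=3e^2.$$

Since $(I^2)_{2d}\subseteq W(T)$, these two spaces coincide. As $d\ge e$, they are spanned by products of two elements of $I_d$.

Surjectivity is an open condition. For $T'$ near $T$, we therefore have $\dim W(T')=\dim W(T)$, and the forms of degree $d$ vanishing on $T'$ have a basis $u_{T'}$ that varies continuously. Define, on symmetric matrices,

$$\Phi_{T'}(G)=u_{T'}^{\mathrm T}Gu_{T'}\in W(T').$$

The map $\Phi_T$ is onto $W(T)$. By lower semicontinuity of rank, $\Phi_{T'}$ is onto $W(T')$ for nearby $T'$. Its rank is then constant, so its pseudoinverse $\Phi_{T'}^+$ is continuous.

Write $f=\sum_jf_j^2$, where the $f_j$ span $R_{d-e}$. The forms $af_j$ and $bf_j$ span $I_d$, and their squares sum to $p^*$. Hence $p^*=\Phi_T(G)$ for some $G\succ0$. For $p'\in W(T')$, put

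$$G'=G+\Phi_{T'}^+\bigl(p'-\Phi_{T'}(G)\bigr).$$

Then $\Phi_{T'}(G')=p'$, and $G'\to G$ as $(p',T')\to(p^*,T)$. So $G'\succ0$ near $(p^*,T)$, and $p'$ is SOS. □

## Appendix B. Binomial estimates

*Proof of (2).* The case $d=2$ is immediate. For $d\ge3$, let $j_0=\lfloor(d-1)^2/4\rfloor$. By (1), $j_0\le e^2$. Also $d^2\le\nu-j_0$, because

$$4(\nu-d^2)-(d-1)^2=(3d-1)(d-3)\ge0.$$

Therefore

$$\beta(d)\ge\binom{\nu}{j_0}\ge(\nu/j_0)^{j_0}\ge8^{j_0}.$$

It remains to check that $3j_0\ge d^2/3$. This is an equality for $d=3$, and it follows from $j_0\ge d(d-2)/4$ for $d\ge4$.

*Parameters for Theorem 7 when $n<6d$.* Use (3) with $d_1=\max(2,\lfloor d/n\rfloor)$. Since $(n+d)/n\le d_1+2\le2d_1$,

$$\frac{M(n-2,d)}{N}=\frac{n(n-1)}{(n+d)(n+d-1)}\ge\frac1{8d_1^2}.$$

Since $d-d_1+1\ge d/2$,

$$\frac{J}{M(n-2,d)}=\prod_{h=d-d_1+1}^{d}\frac{h}{n-2+h}\ge(1+2n/d)^{-d_1}\ge\frac1{169}.$$

The last inequality uses $n<6d$ if $d_1=2$. Otherwise $d_1\le d/n$, and the power is at least $\exp(-2)$. Thus $Jd_1^2\ge N/1352$, and (2) gives $\beta(d_1)^J\ge2^{N/4056}\ge2^{cN}$.

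*Parameters when $n\ge6d$.* Use (4) with $s=\lfloor n/(6d)\rfloor$. Then $s\ge n/(12d)$ and $n-6s\ge n/2$. We have

$$\frac{M(n,d-2)}{N}=\frac{d(d-1)}{(n+d)(n+d-1)}\ge\frac{d^2}{3n^2}$$

and

$$\frac{M(n-6s,d-2)}{M(n,d-2)}\ge(1+2d/n)^{-6s}\ge\exp(-2)>\frac18.$$

Hence $J\ge N/3456$ and $3^J\ge2^{cN}$. □

## References

[1] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

[2] R. Benedetti, J.-J. Risler, Real Algebraic and Semi-algebraic Sets, Hermann, 1990.

[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[4] E. Brugallé, A. Degtyarev, I. Itenberg, F. Mangolte, Real algebraic curves with large finite number of real points, arXiv:1807.03992.

[5] L. Brusotti, Sulla "piccola variazione" di una curva piana algebrica reale, Rend. Accad. Lincei (5) 30 (1921) 375–379.

[6] M.D. Choi, T.Y. Lam, B. Reznick, Sums of squares of real polynomials, Proc. Sympos. Pure Math. 58 (1995) 103–126.

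[7] J. Capco, C. Scheiderer, Two remarks on sums of squares with rational coefficients, arXiv:1905.13282.

[8] T. Ekedahl, An effective version of Hilbert's irreducibility theorem, in: Séminaire de Théorie des Nombres, Paris 1988–1989, Birkhäuser, 1990, pp. 241–249.

[9] H. Fawzi, M. Safey El Din, A lower bound on the positive semidefinite rank of convex bodies, arXiv:1705.06996.

[10] N. Gärtner, V. Magron, F. Vallentin, Sums of squares in polynomial time, arXiv:2606.25118.

[11] J. Harris, On the Severi problem, Invent. Math. 84 (1986) 445–461.

[12] C.J. Hillar, Sums of squares over totally real fields are rational sums of squares, arXiv:0704.2824.

[13] T.Y. Lam, Introduction to Quadratic Forms over Fields, Amer. Math. Soc., 2005.

[14] S. Laplagne, Facial reduction for exact polynomial sum of squares decompositions, arXiv:1810.04215.

[15] V. Magron, M. Safey El Din, On exact Reznick, Hilbert–Artin and Putinar's representations, arXiv:1811.10062.

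[16] M. Michałek, B. Sturmfels, C. Uhler, P. Zwiernik, Exponential varieties, arXiv:1412.6185.

[17] J. Nie, K. Ranestad, B. Sturmfels, The algebraic degree of semidefinite programming, arXiv:math/0611562.

[18] H. Peyrl, P.A. Parrilo, Computing sum of squares decompositions with rational coefficients, Theoret. Comput. Sci. 409 (2008) 269–281.

[19] A. Prestel, C.N. Delzell, Positive Polynomials, Springer, 2001.

[20] J. Renegar, On the worst-case arithmetic complexity of approximating zeros of polynomials, J. Complexity 3 (1987) 90–113.

[21] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, SIAM J. Comput. 21 (1992) 1008–1025.

[22] C. Scheiderer, Sums of squares of polynomials with rational coefficients, J. Eur. Math. Soc. 18 (2016) 1495–1513.

[23] J.-P. Serre, Local Fields, Springer, 1979.
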